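# HITTING PROBABILITIES AND THE CONVERGENCE OF SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

Tsitsiklis determined the smallest set of states to which a Markov chain with rare transitions converges under a monotone cooling schedule. We give a short, self-contained proof of his theorem. The limit set is an intersection of simpler sets, one for each time scale, which can be treated separately. The estimates needed come from one induction, carried out directly on the cooled chain. No reversibility, irreducibility or aperiodicity is required.

*Key words.* Simulated annealing, nonstationary Markov chains, hitting probabilities.

**1. Introduction.** Consider a finite Markov chain whose transition probabilities at time $t$ are comparable to fixed powers of a nonincreasing parameter $\epsilon(t)$. Suppose that $\sum\epsilon(t)^d$ diverges and $\sum\epsilon(t)^{d+1}$ converges. Extending work of Hajek [8], Tsitsiklis [12, Proposition 4.1] proved that the chain converges in probability to a set $R^d$, computed by a shortest path algorithm, and that no smaller set serves for all initial states. His proof finds the order of magnitude of every multistep transition probability for nearly constant $\epsilon$, and then transfers this information to the cooled chain.

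We keep his idea of an induction over time scales, but avoid both of these tasks. First, we ask for the probability of *visiting* a state, rather than of occupying it at a given time. The corresponding exponents obey a simpler recursion, and lower bounds for visits can be multiplied along a path. Second, we express upper bounds through the value of $\epsilon$ at the start of a time interval and lower bounds through its value at the end. Over consecutive intervals these are the same numbers, shifted by one index, so $\epsilon$ never has to be nearly constant.

In §2 we write $R^d$ as an intersection of sets $B^0,\dots,B^d$. In §3 we prove the estimates, and in §4 we deduce the theorem. No result from the references is used in the proofs.

**2. Recurrent states and shortest paths.** Let $S=\{1,\dots,N\}$. A matrix $M$ with entries in $\{0,1,\dots,\infty\}$ assigns a length $M(i,j)$ to each link $(i,j)$. The length of a path is the sum over its links, and a path with no links has length zero. We write $\overline M(i,j)$ for the least length of a path from $i$ to $j$.

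A state $i$ is *recurrent* for $M$ if $\overline M(i,j)=0$ implies $\overline M(j,i)=0$. Its *class* is then $\{j:\overline M(i,j)=0\}$. By the triangle inequality, the classes partition the recurrent states, and $\overline M(i,j)$ does not change when a recurrent $i$ or $j$ is replaced by a member of its class. Since $S$ is finite, for every $i$ there is a recurrent $j$ with $\overline M(i,j)=0$.

Fix such a matrix $\mathcal A=(\alpha_{ij})$ with a zero in every row. Each of its recurrent states then lies on a closed path of length zero with at least one link. The theorem of [12] is stated under the following condition.

*Assumption TRI.* $\alpha_{ij}\le\alpha_{ix}+\alpha_{xj}$ whenever one of $i,x,j$ is recurrent for $\mathcal A$.

Under TRI we may repeatedly merge the last two links of a path ending at a recurrent state. Hence

$$(2.1)\qquad \alpha_{jj}=0\quad\text{and}\quad\alpha_{ij}=\overline{\mathcal A}(i,j),\qquad\text{for all } i \text{ and all recurrent } j.$$

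The sets $R^k$ are defined by Algorithms I and II of [12], which we restate as a single algorithm.

*Algorithm T.* (Input: $\mathcal A$; Output: matrices $V^k$ and sets $R^k$.) Start with $V^0=\mathcal A$, and repeat for $k=0,1,\dots$:

1. Let $R^k$ be the set of recurrent states for $V^k$.
2. Let $c^k(i,j)=V^k(i,j)-1$ if $i,j$ lie in different classes of $R^k$, and $c^k(i,j)=V^k(i,j)$ in all other cases.
3. Call a path *admissible* if it meets $R^k$ and all its intermediate states lie in $R^k$. Let $V^{k+1}(i,j)$ be the least $c^k$-length of an admissible path from $i$ to $j$.

We shall work with a variant in which all paths are allowed.

*Algorithm H.* (Input: $\mathcal A$; Output: matrices $D^k$ and sets $B^k$.) Start with $D^0=\overline{\mathcal A}$. Given $D^k$, let $B^k$ be its set of recurrent states, and put

$$\ell^k(i,j)=\begin{cases}\max\{D^k(i,j)-1,\,0\},& i\in B^k,\\ D^k(i,j),& i\notin B^k,\end{cases}\qquad\qquad D^{k+1}=\overline{\ell^k}.$$

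Each $D^k$ satisfies the triangle inequality, and $D^{k+1}\le D^k$. Informally, $\epsilon^{D^k(i,j)}$ is the chance of visiting $j$ from $i$ within time $\epsilon^{-k}$. A recurrent class holds the chain for about $1/\epsilon$ such periods, which explains the subtraction of 1.

**PROPOSITION 2.1.** *Under Assumption TRI, $R^k=B^0\cap\dots\cap B^k$ for every $k$.*

PROOF. We prove this by induction, together with the following statements:

(a) $V^k(i,j)=D^k(i,j)$ for all $i\in S$ and $j\in R^k$.

(b) For every $i$ there is some $i^*\in R^k$ with $D^k(i,i^*)=0$.

The case $k=0$ follows from the definitions and (2.1). Assume all three statements for $k$.

A path of $V^k$-length zero starting in $R^k$ stays in $R^k$, where $V^k=D^k$. Thus $x,y\in R^k$ share a class exactly when $D^k(x,y)=0$. For any link $(x,y)$ with $y\in R^k$, we therefore have $c^k(x,y)\ge\ell^k(x,y)$, with equality if $x\in R^k$, or $x\notin B^k$, or $D^k(x,y)=0$.

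Let $j\in R^k$. The inequality just noted gives $V^{k+1}(i,j)\ge D^{k+1}(i,j)$. For the converse, let $i\ne j$ and take an $\ell^k$-shortest path from $i$ to $j$. Delete its intermediate states outside $B^k$. This does not increase its length, because for $y\notin B^k$,

$$\ell^k(x,z)\le\ell^k(x,y)+D^k(y,z)=\ell^k(x,y)+\ell^k(y,z).$$

Replace each remaining intermediate state $x$ by $x^*$ and, if $i\in B^k$, insert $i^*$ after $i$. The length is unchanged, the path is now admissible, and $c^k=\ell^k$ on all its links. So $V^{k+1}(i,j)=D^{k+1}(i,j)$ for all $j\in R^k$.

If $j\notin R^k$, the last link of an admissible path to $j$ leaves $R^k$ and so has positive length. Write $i\to j$ for the transitive relation $D^{k+1}(i,j)=0$. We have shown that

$$V^{k+1}(i,j)=0\quad\text{if and only if}\quad i\to j\ \text{ and }\ j\in R^k.$$

Since $i\to i^*$ for every $i$, no state outside $R^k$ is recurrent for $V^{k+1}$. A state $i\in R^k$ is recurrent for $V^{k+1}$ exactly when $i\to j$ implies $j\to i$ for all $j\in R^k$. In that case the implication holds for all $j\in S$, because $i\to j\to j^*$ gives $j\to j^*\to i$. Hence $R^{k+1}=R^k\cap B^{k+1}$, and (a) follows for $k+1$. Finally, every $i$ satisfies $i\to j\to j^*$ for some $j\in B^{k+1}$. Then $j^*\in R^k\cap B^{k+1}$, which gives (b). ■

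For an illustration, take the four state example of [12]. Its finite entries are $\alpha_{11}=\alpha_{22}=\alpha_{31}=\alpha_{42}=0$, $\alpha_{23}=1$ and $\alpha_{14}=3$. We find $B^0=\{1,2\}$, $B^1=B^2=\{1\}$, and $B^k=S$ for $k\ge3$. Thus the sets $B^k$ need not decrease.

**3. Estimates for a chain with a decreasing parameter.** From now on TRI is not assumed. Let $\epsilon(t)\in(0,1)$ be nonincreasing with limit zero, and let $X$ be a Markov chain on $S$ such that

$$(3.1)\qquad C_1\epsilon(t)^{\alpha_{ij}}\le P(X(t+1)=j\mid X(t)=i)\le C_2\epsilon(t)^{\alpha_{ij}},\qquad\forall i,j,t.$$

Here $0<C_1\le1\le C_2$, without loss of generality, and $a^\infty=0$ for $0<a<1$. Let $P_{s,i}$ be the law of the chain started from $i$ at time $s$, and put

$$p_{ij}(s,t)=P_{s,i}(X(t)=j),\qquad h_{ij}(s,t)=P_{s,i}(X(u)=j\text{ for some }u\in[s,t]).$$

Fix an integer $d\ge0$ with $\sum_t\epsilon(t)^d=\infty$. We measure time on the $k$th scale by

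$$\tau_k(s,t)=\sum_{s\le u<t}\epsilon(u)^k.$$

For $k\le d$, let $\nu_k(s)$ be the first $t$ with $\tau_k(s,t)\ge N$. It is finite and nondecreasing in $s$, and $N\le\tau_k(s,\nu_k(s))\le2N$.

The *$k$-blocks from $s$* are the intervals $[t_n,t_{n+1}]$, where $t_0=s$ and $t_{n+1}=\nu_k(t_n)$. We always write $e_n=\epsilon(t_n)$. Monotonicity of $\epsilon$ gives

$$(3.2)\qquad Ne_{n+1}\le\tau_{k+1}(t_n,t_{n+1})\le2Ne_n,$$

and therefore

$$(3.3)\qquad e_0+\dots+e_m\le1+\tau_{k+1}(s,t_m)/N.$$

**PROPOSITION 3.1.** *For each $k\in\{0,\dots,d\}$ there are constants $0<F\le1\le G$ such that, for all sufficiently large $s$ and all $i,j$,*

$$(3.4)\qquad p_{ij}(s,t)\le G\,\epsilon(s)^{D^k(i,j)},\qquad s\le t\le\nu_k(s),$$

$$(3.5)\qquad h_{ij}(s,t)\ge F\,\epsilon(t)^{D^k(i,j)},\qquad t=\nu_k(s).$$

PROOF. We have $\nu_0(s)=s+N$. Summing (3.1) over at most $N^N$ trajectories gives (3.4) for $k=0$. Following a shortest path with fewer than $N$ links gives (3.5).

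The induction step uses two consequences of these bounds.

**LEMMA 3.1.** *Suppose that (3.4) and (3.5) hold for some $k\le d$, and let $A$ be a class of $B^k$. Then, for large $s$,*

$$(3.6)\qquad P_{s,i}(X(t)\notin A)\le NG\epsilon(s)\le\tfrac12,\qquad i\in A,\quad s\le t\le\nu_k(s),$$

$$(3.7)\qquad P_{s,i}(X(\nu_k(s))\in B^k)\ge F/2,\qquad i\in S.$$

PROOF. Since $D^k(i,j)\ge1$ for $i\in A$ and $j\notin A$, (3.4) gives (3.6). By (3.5), from any state the chain visits $B^k$ by time $\nu_k(s)$ with probability at least $F$. The time $\sigma$ of the first such visit satisfies $\sigma\le\nu_k(s)\le\nu_k(\sigma)$. Applying (3.6) from time $\sigma$ gives (3.7). ■

Now assume the proposition for some $k<d$. Write $D,B,\ell$ for $D^k,B^k,\ell^k$, and consider the $k$-blocks from a large time $s$.

*The upper bound.* Fix $j$. Put $K=4NG/F$ and $\delta=K\epsilon(s)$, which is less than 1 for large $s$. Define

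$$g(i)=\delta^{D^{k+1}(i,j)},\qquad f(i)=\begin{cases}g(i),&i\in B,\\2g(i),&i\notin B.\end{cases}$$

We claim that the transition matrix $Q_n(i,x)=p_{ix}(t_n,t_{n+1})$ satisfies

$$(3.8)\qquad Q_nf\le(1+2NGe_n)f.$$

The definition of $D^{k+1}$ gives $\delta^{\ell(i,x)}g(x)\le g(i)$. If $D(i,x)=0$, this says that $g(x)\le g(i)$. If $D(i,x)\ge1$, then (3.4) and $e_n\le\delta/K$ give $Q_n(i,x)\le Ge_n\delta^{D(i,x)-1}$, and so

$$Q_n(i,x)g(x)\le\begin{cases}Ge_n\,g(i),&i\in B,\\(G/K)\,g(i),&i\notin B.\end{cases}$$

For $i\in B$, all states $x$ with $D(i,x)=0$ lie in $B$, so $Q_nf(i)\le(1+2NGe_n)g(i)$. For $i\notin B$, these states contribute at most $(2-F/2)g(i)$ to $Q_nf(i)$, by (3.7). Then

$$Q_nf(i)\le(2-F/2+2NG/K)\,g(i)=f(i).$$

This proves (3.8).

Let $s\le t\le\nu_{k+1}(s)$, and choose $m$ with $t_m\le t<t_{m+1}$. By (3.4) and $D^{k+1}\le D$, we have $p_{xj}(t_m,t)\le Gf(x)$ for all $x$. By (3.3), $e_0+\dots+e_m\le3$. Therefore

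$$p_{ij}(s,t)\le G\,(Q_0\cdots Q_{m-1}f)(i)\le2G\exp(6NG)\,\big(K\epsilon(s)\big)^{D^{k+1}(i,j)}.$$

Absorbing the finite powers of $K$ into the constant gives (3.4) for $k+1$.

*The lower bound.* We first treat a single link. Put $\eta=1/(4NG)$, and take $s$ so large that $e_0\le\eta$. Since $k+1\le d$, (3.2) shows that $\sum e_n=\infty$. Let $m$ be the least integer with $e_1+\dots+e_m\ge\eta$. Then $e_0+\dots+e_{m-1}\le2\eta$. We claim that

$$(3.9)\qquad \tau_{k+1}(s,t_m)\le1\quad\text{and}\quad h_{ij}(s,t_m)\ge\tfrac14F\eta\,e_m^{\ell(i,j)},\qquad\forall i,j.$$

The first inequality follows from (3.2). If $\ell(i,j)=D(i,j)$, the second follows from (3.5) on the first block. It is also clear if $h_{ij}(s,t_m)\ge1/4$.

In the remaining case, $i$ belongs to a class $A$ of $B$, and $D(x,j)=\ell(i,j)+1$ for all $x\in A$. For each $n<m$, (3.6) gives $P_{s,i}(X(t_n)\notin A)\le2NG\eta=1/2$. So, with probability at least $1/4$, the chain is in $A$ at time $t_n$ and has not yet visited $j$. Applying (3.5) and summing over the block of the first visit to $j$, we obtain

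$$h_{ij}(s,t_m)\ge\sum_{n<m}\tfrac14F\,e_{n+1}^{\ell(i,j)+1}\ge\tfrac14F\eta\,e_m^{\ell(i,j)}.$$

This proves (3.9).

Now take an $\ell$-shortest path from $i$ to $j$ with fewer than $N$ links. Using the strong Markov property, apply (3.9) to each link in turn, starting from the time at which the preceding link is completed. Each link is allowed at most one unit of $\tau_{k+1}$, so all the deadlines precede $t=\nu_{k+1}(s)$. Since $\epsilon$ is nonincreasing,

$$h_{ij}(s,t)\ge(F\eta/4)^N\epsilon(t)^{D^{k+1}(i,j)}.$$

This is (3.5) for $k+1$. ■

Several ingredients above have a history. The classes of $B^k$ play the role of the cycles of Freidlin and Wentzell [7] and the cups of Hajek [8]. Reducing the cost of the links that leave a trap is the usual step in constructing such hierarchies; recent treatments for stationary chains are [1] and [6]. Sums of powers of $\epsilon$ serve as clocks in [2] and [8], and exponential test functions are a standard device. The summation over the time of a rare transition follows the proof of Proposition 2.3 in [12]. Our contribution is the pair (3.4), (3.5), which reproduces itself under an arbitrary monotone schedule, and its use through Proposition 2.1.

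**4. Convergence under a cooling schedule.** We can now prove the theorem. Put $I^d=B^0\cap\dots\cap B^d$. Under TRI we have $I^d=R^d$, so the following statement contains Proposition 4.1 of [12].

**PROPOSITION 4.1.** *Let $X$ satisfy (3.1), where $\epsilon(t)\in(0,1)$ is nonincreasing and, for an integer $d\ge0$,*

$$(4.1)\qquad\sum_{t=0}^\infty\epsilon(t)^d=\infty,\qquad\sum_{t=0}^\infty\epsilon(t)^{d+1}<\infty.$$

(i) *For every $i\in S$, $\ \lim_{t\to\infty}P(X(t)\in I^d\mid X(0)=i)=1$.*

(ii) *For every $i\in I^d$, $\ \limsup_{t\to\infty}P(X(t)=i\mid X(0)=i)>0$. If also $\alpha_{ii}=0$, then $\inf_tP(X(t)=i\mid X(0)=i)>0$.*

PROOF. By (4.1), $\epsilon(t)\to0$, so §3 applies.

(i) It suffices to prove convergence to each $B^k$, $k\le d$, separately. Take the $k$-blocks from a large time, and let $u_n=P_{0,i}(X(t_n)\notin B^k)$. Lemma 3.1 gives

$$u_{n+1}\le(1-F/2)u_n+NGe_n.$$

Since $e_n\to0$, it follows that $u_n\to0$. For $t_n\le t\le t_{n+1}$, (3.6) gives $P_{0,i}(X(t)\notin B^k)\le u_n+NGe_n$, which also tends to zero.

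(ii) Since $i\in B^0$, there is a closed path through $i$ of $\mathcal A$-length zero, with $L\ge1$ links. Take $L=1$ if $\alpha_{ii}=0$. For $s\le t$, let

$$r(s,t)=P_{s,i}(X(u)=i\text{ for some }u\text{ with }t\le u<t+L).$$

Going repeatedly around the closed path shows that $r(s,t)\ge C_1^{\,t-s+L}$. This is the case $k=0$ of the following claim: for $k=0,\dots,d+1$ there are constants $a_k>0$ and $b_k\ge0$ such that

$$(4.2)\qquad r(s,t)\ge a_k\exp(-b_k\tau_k(s,t)),\qquad\text{for all large }s\text{ and all }t\ge s.$$

Assume (4.2) for some $k\le d$, and put $\gamma=a_k\exp(-4Nb_k)$. Take the $k$-blocks from $s$, and let $t_m\le t<t_{m+1}$. If $m=0$, then $r(s,t)\ge\gamma$. If $m\ge1$, let $A$ be the class of $i$ in $B^k$. By (3.6), (3.3) and the inequality $1-x\ge\exp(-2x)$ on $[0,1/2]$,

$$P_{s,i}(X(t_{m-1})\in A)\ge\prod_{n<m-1}(1-NGe_n)\ge\exp\big(-2NG-2G\tau_{k+1}(s,t)\big).$$

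From $A$, the chain visits $i$ during $[t_{m-1},t_m]$ with probability at least $F$, by (3.5). The time $\sigma$ of the first such visit satisfies $\tau_k(\sigma,t)\le4N$, so $r(\sigma,t)\ge\gamma$. For every $m$ we thus have

$$r(s,t)\ge F\gamma\exp\big(-2NG-2G\tau_{k+1}(s,t)\big),$$

which is (4.2) for $k+1$.

Fix a large multiple $s$ of $L$. Then $r(0,t)\ge C_1^{\,s}\,r(s,t)$ for $t\ge s$, and $r(0,t)\ge C_1^{\,s+L}$ for $t<s$. Since $\tau_{d+1}$ is bounded, (4.2) with $k=d+1$ gives $\inf_tr(0,t)>0$. Both assertions now follow from $r(0,t)\le\sum_{u=t}^{t+L-1}p_{ii}(0,u)$. ■

REMARKS. 1. Under TRI, (2.1) gives $\alpha_{ii}=0$ on $R^d$. Part (ii) therefore includes the uniform lower bound stated without proof in Remark 1 of [12, §4].

2. Under its weaker Assumption AP, [12] starts Algorithm T from the matrix of least lengths of paths with a fixed, large number of links. That assumption makes this matrix agree with $D^0(i,j)$ whenever $i$ or $j$ lies in $B^0$. Its recurrent set is then $B^0$, and (a), (b) in the proof of Proposition 2.1 hold for $k=0$. The induction step did not use TRI, so $I^d=R^d$ in this case too.

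**COROLLARY 4.1.** *Under the hypotheses of Proposition 4.1, the chain converges in probability to a set $E\subset S$ from every initial state if and only if $I^d\subset E$.*

PROOF. Part (i) gives sufficiency and part (ii) gives necessity. ■

The usual annealing algorithm with integer costs and temperature $T(t)$ satisfies (3.1) with $\epsilon(t)=\exp(-1/T(t))$. For $T(t)=c/\log(t+2)$, condition (4.1) holds with $d=\lfloor c\rfloor$. The algorithm therefore converges to the set of global minima, from every initial state, exactly when that set contains $I^{\lfloor c\rfloor}$.

We end by comparing this proof with earlier ones. The proof in [12] estimates passages through transient states, runs a double induction on exponents, and interpolates between time scales. It then divides time into long and short intervals and the state space into layers, linked by seven transition estimates. None of these steps occurs here. In return, we do not obtain the two-sided bounds on transition probabilities in [12, §3], which the theorem does not need.

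Chiang and Chow [4], Hwang and Sheu [9], Catoni [2, 3] and Trouvé [11] analyze annealing through cycle decompositions. Under their respective hypotheses they obtain finer information, such as exact asymptotics or optimal convergence rates, by considerably longer arguments. The balance equations of Connors and Kumar [5], developed further by Niemiro and Pokarowski [10], give an elementary way to study the divergence of the series $\sum_t\epsilon(t)^cP(X(t)=i)$. That information does not by itself yield the limit in part (i).
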